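\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Pre}{\mathsf{Pre}^{*}}
\newcommand{\Trap}{\mathsf{Trap}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Stay}{\mathsf{Stay}}
\newcommand{\imc}{\mathcal{O}}
\newcommand{\dtmc}{\mathcal{D}}
\newcommand{\All}[2]{S^{#1,\mathrm{#2}}_{\forall}}
\newcommand{\Some}[2]{S^{#1,\mathrm{#2}}_{\exists}}

\begin{document}

\title{Qualitative Reachability for Open Interval Markov Chains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An open interval Markov chain constrains each transition probability of a
finite Markov chain to an open, half-open or closed interval with rational
endpoints. Sproston showed that, for every such chain that is well formed and
for both standard semantics, one can compute in polynomial time the states from
which a target set is reached with probability $0$, or with probability $1$,
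for some or for all choices of probabilities. We give a short, self-contained
proof of this result. All eight cases follow from two elementary lemmas: a
confinement lemma, proved by a maximum principle, and a formula for the
probabilities that one step can give to a set of states. The proof needs no
finite abstraction, no end components and no results on finite Markov decision
processes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Probabilistic model checking~\cite{BK08} analyses systems whose transitions
carry probabilities. Since these numbers are often only estimates,
\emph{interval Markov chains} (IMCs)~\cite{JL91} replace them by intervals.
An IMC can be read in two ways~\cite{SVA06}. In the uncertain Markov chain
(UMC) semantics, the probabilities are chosen once and for all. In the interval
Markov decision process (IMDP) semantics, a scheduler chooses them afresh at
every step. \emph{Qualitative reachability} asks whether a set $T$ of target
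states is reached with probability $0$ or $1$, for some or for all such
choices. With two semantics, this makes eight problems.

In \emph{open} IMCs~\cite{CK15}, an interval may exclude either endpoint, and
this affects the answers. Take the following example from~\cite{Spr18}: a state
$s_0$ has a self-loop and a transition to a target state, both labelled
$(0,1)$. Any fixed choice of probabilities leads to the target almost surely.
However, a scheduler that leaves $s_0$ with probability $2^{-k-2}$ at step
$k \geq 0$ stays there forever with probability at least $\frac12$.

Sproston~\cite{Spr18,Spr23} showed that all eight problems can be solved in
polynomial time for finite, well-formed open IMCs with rational endpoints. The
proof in~\cite{Spr18} characterises the possible supports of distributions,
builds from them a finite Markov decision process (MDP) of possibly exponential
size, transfers schedulers between this MDP and each semantics, and simulates
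known MDP algorithms on the IMC. The case illustrated above is treated
separately, using a new kind of end component, an analogue of the fundamental
theorem of end components, and repeated decomposition into strongly connected
components.

In this paper we prove the same result without these constructions. Call a set
of states a \emph{trap} if from each of its states it is possible to remain in
the set for one step with probability $1$, and a \emph{near-trap} if this is
possible with probability arbitrarily close to $1$. Let $\Trap(Y)$ and
$\Near(Y)$ be the largest trap and near-trap inside $Y$, and let $\Pre(Y)$ be
the set of states with a path to $Y$. For an IMC with state set $S$ and
absorbing target states, the eight answers are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|c|c}
Probability & UMC & IMDP \\ \hline
$0$ for all  & \multicolumn{2}{c}{$S \setminus \Pre(T)$} \\
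$0$ for some & \multicolumn{2}{c}{$\Trap(S \setminus T)$} \\
$1$ for some & \multicolumn{2}{c}{restrict the IMC to $\Trap(\Pre(T))$ until stable} \\ \hline
$1$ for all  & $S \setminus \Pre(\Trap(S \setminus T))$
             & $S \setminus \Pre(\Near(S \setminus T))$
\end{tabular}
\end{center}
The main step is to look at the reachable states from which the chance of
avoiding $T$ is greatest. If this chance is positive, these states form a
near-trap. The argument takes a few lines and needs no compactness, so it
applies to the IMDP semantics directly. Applied to a single Markov chain, it
also settles the other three probability-$1$ problems.

Section~\ref{sec:imcs} defines open IMCs and states the two lemmas, which are
proved in the appendix. Sections~\ref{sec:umc} and~\ref{sec:imdp} derive the
results for the UMC and the IMDP semantics.

{\sl Related work.}
Theorems~\ref{thm:umc} and~\ref{thm:imdp} are due to Sproston. Our comparisons
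refer to the 2018 version~\cite{Spr18} of his paper, of which \cite{Spr23} is
the journal version. Two of his ideas remain in our proof. Near-traps are his
IMC-level end components without the requirement of strong connectivity, and
the use of summable exit probabilities to remain in such a set is his. The
first three rows of the table and the UMC entry of the fourth have the form of
the classical algorithms for finite MDPs~\cite{BK08,deAlf97}, as they do
in~\cite{Spr18}; here they are verified directly. Examining the set on which a
function is maximal is the classical maximum principle for harmonic
functions~\cite{LPW09}. Heck et al.~\cite{HPTAJ26} use an argument of this type
to find traps in robust MDPs. Qualitative problems are also solved by
attractors for robust MDPs in~\cite{ACGKS25}, and related to reachability
classes for imprecise Markov chains in~\cite{SQK26}. These three papers assume
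compact sets of distributions, which excludes the example above. For closed
intervals, formula~\eqref{eq:J} below is the familiar expression for the lower
and upper probability of an event~\cite{CHM94}.

\section{Open Interval Markov Chains}\label{sec:imcs}

\subsubsection{Preliminaries.}
For a distribution $\mu$ on a finite set $S$ and $X \subseteq S$, we write
$\mu(X) = \sum_{t \in X} \mu(t)$. An \emph{MDP} $(S,\Delta)$ has a finite set
$S$ of states and, for each $s \in S$, a non-empty and possibly infinite set
$\Delta(s)$ of distributions on $S$. A \emph{discrete-time Markov chain} (DTMC)
is an MDP with exactly one distribution for each state, called its \emph{row}.
The \emph{graph} of an MDP has an edge $(s,t)$ if $\mu(t)>0$ for some
$\mu \in \Delta(s)$. We write $\Pre(Y)$ for the set of states that have a path,
possibly of length $0$, to $Y$ in this graph.

A \emph{history} is a sequence $s_0 \mu_0 s_1 \cdots \mu_{n-1} s_n$ with
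$\mu_i \in \Delta(s_i)$ and $\mu_i(s_{i+1})>0$. A \emph{scheduler} $\sigma$
maps each history to a discrete distribution on $\Delta(s_n)$. With an initial
state $s$, it determines the usual probability measure $\Pr^\sigma_s$ on
infinite runs. We say that $\sigma$ \emph{uses} $\mu$ from $s$ if it chooses
$\mu$ with positive probability after some history of positive probability.
Let $\Reach(Y)$ be the event that some state of the run is in $Y$, and
$\Stay(Y)$ the event that all its states are in $Y$.

\subsubsection{Interval Markov Chains: syntax.}
An (open) \emph{IMC} $\imc = (S,\delta)$ consists of a finite set $S$ and an
interval $\delta(s,t) \subseteq [0,1]$ for each $s,t \in S$. Each interval may
be open, half-open or closed, and its endpoints are rationals written in
binary. The \emph{size} of $\imc$ is the length of this description. An
\emph{assignment} for $s$ is a distribution $\mu$ with $\mu(t) \in \delta(s,t)$
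for all $t \in S$. The assignments for $s$ form a convex set $A(s)$. As
in~\cite{Spr18}, all IMCs are \emph{well formed}, meaning that every $A(s)$ is
non-empty.

\subsubsection{Interval Markov Chains: semantics.}
The \emph{IMDP semantics} of $\imc$ is the MDP $(S,A)$. Notions defined for
MDPs, such as the graph, are applied to $\imc$ through this MDP. The
\emph{UMC semantics} is the set of \emph{DTMCs of $\imc$}, that is, the DTMCs
whose row at each state $s$ belongs to $A(s)$. We regard each of them as the
scheduler that always chooses the row of the current state.

Some DTMC of $\imc$ has the same graph as $\imc$. Indeed, for each edge $(s,t)$
pick $\mu \in A(s)$ with $\mu(t)>0$, and let the row at $s$ be the average of
the assignments picked for $s$. We call such a DTMC \emph{full}.

\begin{remark}
In~\cite{Spr18}, every pair with $\delta(s,t) \neq [0,0]$ is an edge. Such a
pair can be unusable, for instance if $\delta(s,s)=[1,1]$ and
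$\delta(s,t)=[0,1]$, and must then be discarded before reasoning about paths.
Our definition of the graph does this automatically.
\end{remark}

\subsubsection{Reachability.}
Fix a target set $T \subseteq S$. Changing the transitions out of $T$ does not
affect the probability of $\Reach(T)$, so we assume that each $t \in T$ is
absorbing: $\delta(t,t)=[1,1]$. For $\lambda \in \{0,1\}$, let
\begin{align*}
\All{\lambda}{I} &= \{ s \in S \mid {\textstyle\Pr^\sigma_s}(\Reach(T)) = \lambda
   \text{ for every scheduler } \sigma \}, \\
\Some{\lambda}{I} &= \{ s \in S \mid {\textstyle\Pr^\sigma_s}(\Reach(T)) = \lambda
   \text{ for some scheduler } \sigma \}.
\end{align*}
The sets $\All{\lambda}{U}$ and $\Some{\lambda}{U}$ are defined in the same
way, with $\sigma$ ranging only over the DTMCs of $\imc$.

\subsubsection{Traps and near-traps.}
A set $X$ of states of an MDP $(S,\Delta)$ is
\begin{itemize}
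\item a \emph{trap} if each $s \in X$ has some $\mu \in \Delta(s)$ with $\mu(X)=1$;
\item a \emph{near-trap} if each $s \in X$ satisfies $\sup_{\mu \in \Delta(s)} \mu(X) = 1$.
\end{itemize}
Both properties hold for $\emptyset$ and are preserved by unions. Hence every
$Y \subseteq S$ contains a largest trap $\Trap(Y)$ and a largest near-trap
$\Near(Y)$. In a DTMC the two notions coincide, and describe the sets that no
edge leaves.

\begin{lemma}\label{lem:confine}
Let $\sigma$ be a scheduler of an MDP $(S,\Delta)$, let $s \in S$ and let
$Y \subseteq S$.
\begin{enumerate}
\item[(a)] If $\Pr^\sigma_s(\Stay(Y)) = 1$, then $s \in \Trap(Y)$, and
$\mu(\Trap(Y))=1$ for every $\mu$ that $\sigma$ uses from $s$.
\item[(b)] If $\Pr^\sigma_s(\Stay(Y)) > 0$, then $s \in \Pre(\Near(Y))$.
\end{enumerate}
\end{lemma}

The second lemma contains all the arithmetic that we need. For intervals $I$
and $I'$, let $I+I' = \{x+x' \mid x \in I,\ x' \in I'\}$ and
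$1-I = \{1-x \mid x \in I\}$. The empty sum is $\{0\}$.

\begin{lemma}\label{lem:compute}
Let $\imc=(S,\delta)$ be an IMC. For $s \in S$ and $X \subseteq S$, the set
$J(s,X) = \{\mu(X) \mid \mu \in A(s)\}$ satisfies
\begin{equation}\label{eq:J}
J(s,X) \;=\; \Bigl(\,\sum_{t \in X} \delta(s,t)\Bigr) \,\cap\,
             \Bigl(1 - \sum_{t \in S \setminus X} \delta(s,t)\Bigr).
\end{equation}
For every $Y \subseteq S$, the sets $\Pre(Y)$, $\Trap(Y)$ and $\Near(Y)$ can be
computed in time polynomial in the size of $\imc$.
\end{lemma}

\begin{example}
In the IMC of Section~\ref{sec:intro} we have $J(s_0,\{s_0\}) = (0,1)$. Thus
$\{s_0\}$ is a near-trap but not a trap.
\end{example}

\section{Qualitative Reachability: UMC semantics}\label{sec:umc}

\begin{theorem}\label{thm:umc}
For a well-formed open IMC, the sets $\All{0}{U}$, $\Some{0}{U}$, $\Some{1}{U}$
and $\All{1}{U}$ can be computed in time polynomial in the size of the IMC.
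\end{theorem}

By Lemma~\ref{lem:compute}, it suffices to express each set by polynomially
many applications of $\Pre$ and $\Trap$. In the first three cases, every
witness that we construct is a DTMC, and every converse is proved for arbitrary
schedulers. This lets us reuse them in Section~\ref{sec:imdp}.

Fix a full DTMC $\dtmc$ of $\imc$, and put $K = \Trap(S \setminus T)$. Let
$\dtmc_K$ be obtained from $\dtmc$ by replacing the row of each $u \in K$ by
some $\mu \in A(u)$ with $\mu(K)=1$.

\subsubsection{Computation of $\All{0}{U}$.}
If $s \in \Pre(T)$, then $\dtmc$ reaches $T$ from $s$ with positive
probability. Otherwise no history starting in $s$ visits $T$, whatever the
scheduler. Hence $\All{0}{U} = S \setminus \Pre(T)$.

\subsubsection{Computation of $\Some{0}{U}$.}
From a state of $K$, the DTMC $\dtmc_K$ never leaves $K$, and so never reaches
$T$. Conversely, if some scheduler reaches $T$ from $s$ with probability $0$,
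then $s \in K$ by Lemma~\ref{lem:confine}(a) with $Y = S \setminus T$. Hence
$\Some{0}{U} = K$.

\subsubsection{Computation of $\Some{1}{U}$.}
The \emph{restriction} of $\imc$ to a trap $W$ is the IMC with state set $W$
and the same intervals between states of $W$. For $u \in W$ and $t \notin W$ we
have $0 \in \delta(u,t)$, because $W$ is a trap. So the assignments for $u$ in
the restriction, extended by zero, are exactly the $\mu \in A(u)$ with
$\mu(W)=1$. In particular, the restriction is well formed. Run the following
procedure, in which $\Pre$ and $\Trap$ refer to the current IMC:
\begin{quote}
While some state lies outside $\Pre(T)$, replace the IMC by its restriction to
$W = \Trap(\Pre(T))$.
\end{quote}
Every round removes a state, so there are at most $|S|$ rounds. No state of $T$
is removed, since $T$ is a trap inside $\Pre(T)$. We show that the final state
set $F$ equals $\Some{1}{U}$.

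Consider a full DTMC of the final IMC. Each of its states has a path to $T$, so
it has no non-empty near-trap disjoint from $T$. By
Lemma~\ref{lem:confine}(b), applied to this DTMC with $Y = F \setminus T$, it
reaches $T$ almost surely from every state of $F$. Adding arbitrary assignments
as rows outside $F$ makes it a DTMC of $\imc$.

Conversely, let a scheduler $\sigma$ reach $T$ from $s$ almost surely. Since
$T$ is absorbing, a run that visits $T$ lies entirely in $\Pre(T)$, so
$\Pr^\sigma_s(\Stay(\Pre(T)))=1$. By Lemma~\ref{lem:confine}(a), $s \in W$ and
$\sigma$ uses only assignments with $\mu(W)=1$. After a change on histories of
probability $0$, it is therefore a scheduler of the restriction to $W$, and it
still reaches $T$ from $s$ almost surely. Repeating this for every round gives
$s \in F$.

\subsubsection{Computation of $\All{1}{U}$.}
Suppose that some DTMC of $\imc$ avoids $T$ from $s$ with positive probability.
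By Lemma~\ref{lem:confine}(b), applied to this DTMC, it has a path from $s$ to
one of its traps inside $S \setminus T$. Its paths and traps are also paths and
traps of $\imc$, so $s \in \Pre(K)$.

Conversely, let $s \in \Pre(K)$ and take a shortest path from $s$ to $K$. This
path avoids $T$, because $T$ is absorbing and disjoint from $K$. The DTMC
$\dtmc_K$ follows it with positive probability and then stays in $K$ forever.
Hence $\All{1}{U} = S \setminus \Pre(K)$, which completes the proof of
Theorem~\ref{thm:umc}. \qed

\section{Qualitative Reachability: IMDP semantics}\label{sec:imdp}

\begin{theorem}\label{thm:imdp}
For a well-formed open IMC, the sets $\All{0}{I}$, $\Some{0}{I}$, $\Some{1}{I}$
and $\All{1}{I}$ can be computed in time polynomial in the size of the IMC.
\end{theorem}

\subsubsection{Computation of $\All{0}{I}$, $\Some{0}{I}$ and $\Some{1}{I}$.}
The witnesses in the first three cases of Section~\ref{sec:umc} are schedulers,
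and the converses were proved for all schedulers. Hence
$\All{0}{I} = S \setminus \Pre(T)$, $\Some{0}{I} = K$ and $\Some{1}{I} = F$.

\subsubsection{Computation of $\All{1}{I}$.}
Put $N = \Near(S \setminus T)$. If some scheduler avoids $T$ from $s$ with
positive probability, then $s \in \Pre(N)$ by Lemma~\ref{lem:confine}(b).

Conversely, let $s \in \Pre(N)$. Consider a scheduler that chooses the rows of
$\dtmc$ outside $N$ and, when in a state $u \in N$ at step $k \geq 0$, chooses
some $\mu \in A(u)$ with $\mu(N) \geq 1 - 2^{-k-2}$. With positive probability
it follows a shortest path from $s$ to $N$, which as before avoids $T$. Given
this event, the probability that it ever leaves $N$ is at most
$\sum_{k \geq 0} 2^{-k-2} = \frac12$. It therefore avoids $T$ with positive
probability. Hence $\All{1}{I} = S \setminus \Pre(N)$, and
Lemma~\ref{lem:compute} completes the proof of Theorem~\ref{thm:imdp}. \qed

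\section{Conclusion}

We have derived all eight cases of Sproston's result from one confinement lemma
and one identity for sums of intervals. The proof also locates the difference
between the two semantics: a set can be a near-trap without being a trap.

This difference disappears when only finitely many assignments are available.
Suppose that a scheduler uses finitely many assignments from $s$, as a
deterministic finite-memory scheduler does, and avoids $T$ with positive
probability. Apply Lemma~\ref{lem:confine}(b) to the finite MDP formed by these
assignments and the rows of $\dtmc$. Its near-traps are traps, so
$s \in \Pre(K)$, and the memoryless scheduler $\dtmc_K$ also avoids $T$ with
positive probability. For such schedulers, this is the statement conjectured at
the end of~\cite{Spr18}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:confine}}

(a) Let $X$ be the set of last states of the histories that have positive
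probability under $\Pr^\sigma_s$. Then $s \in X \subseteq Y$. If $\sigma$
chooses $\mu$ with positive probability after such a history, then every $t$
with $\mu(t)>0$ belongs to $X$, so $\mu(X)=1$. Each state of $X$ has at least
one such $\mu$. Thus $X$ is a trap, so $X \subseteq \Trap(Y)$, and both claims
follow.

\medskip\noindent
(b) For $u \in S$, let $v(u) = \sup_\tau \Pr^\tau_u(\Stay(Y))$, where $\tau$
ranges over all schedulers. Conditioning on the first step gives
\begin{equation}\label{eq:step}
v(u) \;\leq\; \sup_{\mu \in \Delta(u)} \sum_{t \in S} \mu(t)\, v(t).
\end{equation}
Let $R$ be the set of states to which $s$ has a path, let $m$ be the maximum of
$v$ on $R$, and let $X = \{u \in R \mid v(u)=m\}$. We have $m \geq v(s) > 0$,
while $v$ vanishes outside $Y$. So $X$ is a non-empty subset of $Y$ to which
$s$ has a path, and it remains to show that $X$ is a near-trap.

Since $R$ is finite, there is $\eta>0$ such that $v \leq m-\eta$ on
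$R \setminus X$. Let $u \in X$. Every $\mu \in \Delta(u)$ has $\mu(R)=1$,
so~\eqref{eq:step} yields
\[
m \;=\; v(u) \;\leq\; m - \eta \Bigl(1 - \sup_{\mu \in \Delta(u)} \mu(X)\Bigr).
\]
Hence $\sup_{\mu \in \Delta(u)} \mu(X) = 1$. \qed

\subsection{Proof of Lemma~\ref{lem:compute}}

A number $x$ lies in the right-hand side of~\eqref{eq:J} exactly when there are
numbers $\mu(t) \in \delta(s,t)$, for $t \in S$, that sum to $x$ over $X$ and
to $1-x$ over $S \setminus X$. Such a family is the same thing as an assignment
for $s$ with $\mu(X)=x$. This proves~\eqref{eq:J}.

A sum of non-empty intervals is an interval. Its left endpoint is the sum of
the left endpoints, and is included exactly when all of those are included;
the same holds on the right. So the interval $J(s,X)$ can be computed in
polynomial time, by adding at most $|S|$ input rationals for each endpoint.

The pair $(s,t)$ is an edge exactly when $\sup J(s,\{t\})>0$, so a graph search
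gives $\Pre(Y)$. To compute $\Trap(Y)$, start from $X=Y$ and, as long as some
$s \in X$ has $1 \notin J(s,X)$, delete such a state from $X$. After at most
$|S|$ deletions we are left with a trap. No state of $\Trap(Y)$ is ever
deleted, because $\mu(X) \geq \mu(\Trap(Y))$ while $X \supseteq \Trap(Y)$. The
result is therefore $\Trap(Y)$. The same argument, with the deletion test
$\sup J(s,X)<1$, gives $\Near(Y)$. \qed

\end{document}
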